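# Validity of the Sliced Stein Discrepancy from One Random Cosine

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Stein discrepancy (SSD) of Gong, Li and Hernández-Lobato sees two distributions only through one-dimensional projections, yet it vanishes only when they are equal. The original proof of this fact rests on the Radon transform, the Fourier slice theorem and the injectivity of the Fourier transform. We give a proof that uses none of them. We test with a single cosine of Gaussian random frequency, and bound the average outcome from below by an explicit positive number. Apart from Stein's identity, the only tools are Fubini's theorem and the characteristic function of a Gaussian. The proof needs fewer assumptions than the original one, and it also covers the max-sliced and kernelized variants.

## 1 Introduction

Stein discrepancies compare a distribution $q$, known through samples, with a model $p$, known through its score (Gorham & Mackey, 2015; Liu et al., 2016; Chwialkowski et al., 2016). To make this comparison effective in high dimensions, Gong et al. (2021a) introduced the *sliced Stein discrepancy* (SSD), whose test functions depend on a single projection of the input. Their main theorem says that SSD is *valid*: it is nonnegative, and it is zero exactly when $p=q$. Their goodness-of-fit tests and learning algorithms rely on kernelized versions of this result.

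The original proof takes a Radon transform of the weighted score difference as its test function. This choice needs several change-of-variable lemmas and a boundedness assumption. It shows that the Radon transform vanishes, after which the Fourier slice theorem and Fourier uniqueness are still needed to conclude. We instead start from a point where the two scores differ, and write down a test function that detects the difference. The contributions of this note are the following.

- We prove the validity of SSD (Theorem 1 of Gong et al., 2021a) by one chain of inequalities, without invoking any uniqueness, inversion or approximation theorem. The proof is in Appendix B.1.
- We remove the assumptions that the Radon transform is bounded and that the score difference is square integrable. We also obtain an explicit lower bound using test functions bounded by $1$.
- We deduce the validity of maxSSD, SKSD and maxSKSD (their Corollary 1.1, Theorem 3 and Corollary 3.1) from the same bound.

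## 2 Background

### 2.1 Scores and the Stein Class

Let $p$ and $q$ be positive, continuously differentiable probability densities on $\mathbb R^D$, with scores $s_p=\nabla\log p$ and $s_q=\nabla\log q$. By continuity, $p=q$ a.e. is the same as $p=q$. The *Stein class* $\mathcal F_q$ consists of the smooth functions $F:\mathbb R^D\to\mathbb R$ with $\int\nabla(qF)\,dx=0$. It contains every bounded smooth function (Lemma 1 in Appendix A).

### 2.2 Sliced Stein Discrepancy

Given unit vectors $r,g\in\mathbb S^{D-1}$ and a function $f:\mathbb R\to\mathbb R$, put

$$
J_{r,g}(f)=\mathbb E_q\big[r^Ts_p(x)\,f(x^Tg)+r^Tg\,f'(x^Tg)\big]. \tag{1}
$$

Let $\Delta(r,g)$ be the supremum of $J_{r,g}(f)$ over all $f$ for which $x\mapsto f(x^Tg)$ lies in $\mathcal F_q$ and the expectation exists. SSD and its variant maxSSD are

$$
S(q,p)=\mathbb E_r\mathbb E_g\,\Delta(r,g),\qquad S_{max}(q,p)=\sum_{r\in O_r}\sup_{g}\Delta(r,g). \tag{2}
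$$

Here $\mathbb E_r$ and $\mathbb E_g$ are uniform averages over $\mathbb S^{D-1}$, and $O_r$ is a fixed orthonormal basis of $\mathbb R^D$. The value $+\infty$ is allowed.

## 3 Validity from One Random Cosine

### 3.1 Validity of SSD

We first describe the idea. Define the weighted score difference and its projections by

$$
v=q\,(s_p-s_q)=q\,\nabla\log(p/q),\qquad v_r=r^Tv .
$$

Stein's identity turns $J_{r,g}(f)$ into $\int f(x^Tg)\,v_r(x)\,dx$. If $v_r(y)>0$, we would like to test with a narrow bump centred at $y$. For $D>1$, no function of a single projection is such a bump. However, $\cos(z^T(x-y))$ depends on $x$ through a single projection, and its average over an isotropic Gaussian vector $z$ is a bump at $y$. The direction of $z$ is uniform on the sphere, so this average matches the one in Eq. (2).

To make this precise, we record how well cosines do on each slice:

$$
C(r,g)=\sup_{a,b\in\mathbb R}\int\cos(a\,x^Tg+b)\,v_r(x)\,dx . \tag{3}
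$$

We write $B(y,\rho)$ for the open ball with centre $y$ and radius $\rho>0$. Assumptions A1–A3 are listed in Appendix A.

**Proposition 1 (Cosine lower bound).** *Assume A1 and A2, and suppose that $v_r$ has no zero in $B(y,\sqrt2\rho)$. Let $m=\int_{B(y,\rho)}|v_r|\,dx$ and $M=\int_{\mathbb R^D}|v_r|\,dx$. Then*

$$
\mathbb E_g\,C(r,g)\ \ge\ \frac{m^2}{4M}\ >\ 0 .
$$

Since $v_r$ is continuous, the proposition applies whenever $v_r(y)\neq0$ for some $y$. This gives the main theorem.

**Theorem 1 (SSD validity).** *Under A1 and A2, we have $S(q,p)\ge0$, with equality if and only if $p=q$.*

**Corollary 1.1 (maxSSD).** *Under A1 and A2, $S_{max}(q,p)=0$ if and only if $p=q$.*

The class $\mathcal F_q$ is closed under scaling, so $\Delta$ takes only the values $0$ and $+\infty$. Our proof does not exploit this. Both results remain true, with the same proofs, for any subclass of test functions that contains the cosines. One example is the subclass with $|f|\le1$, for which the discrepancies are finite.

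### 3.2 Validity of the Kernelized Variants

For each pair $(r,g)$, let $\mathcal H_{rg}$ be a reproducing kernel Hilbert space (RKHS) on $\mathbb R$ with kernel $k_{rg}$. Let $D_{rg}$ be the supremum of $J_{r,g}$ over the unit ball of $\mathcal H_{rg}$. The sliced kernelized Stein discrepancy (SKSD) and its variant maxSKSD are

$$
SK_o(q,p)=\sum_{r\in O_r}\mathbb E_g\,D_{rg}^2,\qquad SK_{max}(q,p)=\sum_{r\in O_r}\sup_g D_{rg}^2 . \tag{4}
$$

A universal kernel detects a difference on every slice where a cosine does, so Proposition 1 applies here as well.

**Theorem 2 (SKSD and maxSKSD validity).** *Under A1–A3, each of $SK_o(q,p)$ and $SK_{max}(q,p)$ is zero if and only if $p=q$.*

## 4 Related Work

**Sliced Stein discrepancies.** The definitions and validity statements above are due to Gong et al. (2021a). Their proof is the only earlier proof of Theorem 1 that we know of, and we keep its first step, Stein's identity. Gong et al. (2021b) show that finitely many random slices suffice for the kernelized discrepancy, under the further assumption that the kernel is real analytic. Liu et al. (2022) give a separation theorem for a related discrepancy that maximizes over subspaces, using integral strict positive definiteness of radial kernels. Wynne et al. (2022) study separation for the unsliced kernel Stein discrepancy through a Fourier representation.

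**Recovering measures from projections.** One could shorten the original proof by testing with all sinusoids, as in Cybenko (1989), and then quoting Fourier uniqueness or the theorem of Cramér & Wold (1936). That leaves the central step, from projections back to $\mathbb R^D$, inside the quoted result. Proofs of the Cramér–Wold theorem without Fourier transforms were given by Walther (1997), through calculations with Gaussians, and by Lyons & Zumbrun (2018), through Crofton's measure and powers of the Laplacian. Lower bounds for sliced divergences have also been obtained by smoothing (Nadjahi et al., 2020). These works deal with general measures. Here $v_r$ is continuous, so it has constant sign on some ball, and one estimate at one bandwidth is enough.

**Random features and peaking kernels.** Both ingredients of Proposition 1 are classical. The expression of a Gaussian as an average of cosines underlies random Fourier features (Rahimi & Recht, 2007), which Hertrich et al. (2024) describe as a special case of slicing. It is also the first step in a standard proof of uniqueness for characteristic functions (Feller, 1971, §XV.3). Testing against a kernel that peaks where a function is positive is a textbook argument for the uniqueness of Fourier series (Stein & Shakarchi, 2003, Chapter 2, Theorem 2.1). Our contribution is to combine the two inside the average that defines SSD, which bounds the discrepancy directly.

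## 5 Conclusion

We proved that SSD and its variants are valid by averaging one cosine test function over a Gaussian frequency. The resulting bound $m^2/(4M)$ has no explicit dependence on $D$. The mass $m$ can nevertheless be very small in high dimensions, so the bound does not by itself explain the observed power of sliced tests.

## A Definitions and Assumptions

**Assumption A1 (Densities).** The densities $p$ and $q$ are positive and continuously differentiable on $\mathbb R^D$.

**Assumption A2 (Scores).** For every unit vector $r$, we have $\int|v_r|\,dx<\infty$.

**Assumption A3 (Kernels, for Theorem 2 only).** Each $k_{rg}$ has continuous second partial derivatives and is $C_0$-universal. The latter means that $\mathcal H_{rg}$ is a uniformly dense subspace of $C_0(\mathbb R)$, the continuous functions vanishing at infinity.

A1, A2 and A3 are parts of Assumptions 1, 2 and 5 of Gong et al. (2021a), where full support and everywhere-defined scores give positivity. Their Assumption 3 places the test functions in $\mathcal F_q$ and is built into the definition of $\Delta$. Their Assumption 4, on the Radon transform, is not needed. As in that paper, the averages in Eqs. (2) and (4) presuppose measurability in the directions.

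**Improper integrals.** Gong et al. (2021a) count every bounded smooth function as a member of $\mathcal F_q$, without assuming that $\nabla q$ is integrable. To make this precise, fix $\chi\in C_c^\infty(\mathbb R^D)$ equal to $1$ near the origin. We read the integral $\int H\,dx$ of a continuous function as $\lim_{R\to\infty}\int\chi(x/R)H(x)\,dx$. This is linear in $H$ and agrees with the Lebesgue integral when $H$ is integrable.

**Lemma 1 (Stein's identity).** *If $F$ is bounded and continuously differentiable, then $\int\nabla(qF)\,dx=0$.*

*Proof.* Integration by parts and $\int q\,dx=1$ give

$$
\Big\|\int\chi(x/R)\,\nabla(qF)\,dx\Big\|=\frac1R\Big\|\int qF\,(\nabla\chi)(x/R)\,dx\Big\|\le\frac{\|F\|_\infty\|\nabla\chi\|_\infty}{R}\longrightarrow0.\qquad\square
$$

*Remark.* If $\nabla q$ is integrable, all integrals involving cosines converge absolutely, and Theorem 1 needs no convention. In general, some such convention is needed for the original statement to hold. On $\mathbb R^2$, the density $q\propto e^{-\|x\|^2}(2+\sin e^{\|x\|^2})$ has infinite variation along every line. Hence $\nabla\big(q(x)f(x^Tg)\big)$ is absolutely integrable only for $f=0$, and insisting on absolute convergence would make $S(q,p)=0$ for every $p$.

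## B Proofs for SSD

### B.1 Proofs of Proposition 1 and Theorem 1

Let $F(x)=f(x^Tg)$. By the product rule,

$$
q\,\big[r^Ts_p\,F+r^Tg\,f'(x^Tg)\big]=v_rF+r^T\nabla(qF).
$$

The last term integrates to zero if $F\in\mathcal F_q$. By Lemma 1, it also does so if $f$ is bounded and continuously differentiable. In either case,

$$
J_{r,g}(f)=\int f(x^Tg)\,v_r(x)\,dx . \tag{5}
$$

*Proof of Theorem 1: nonnegativity and the "if" part.* The choice $f=0$ shows that $\Delta\ge0$, so $S(q,p)\ge0$. If $p=q$, then $v=0$, so Eq. (5) gives $\Delta=0$ and $S(q,p)=0$. $\square$

The converse uses the lower bound. Note that $C$ is measurable, being a supremum of continuous functions of $(r,g)$. Replacing $b$ by $b+\pi$ in Eq. (3) shows that $C(-r,g)=C(r,g)\ge0$.

*Proof of Proposition 1.* The continuous function $v_r$ has constant sign on $B(y,\sqrt2\rho)$. Replacing $r$ by $-r$ if necessary, we may assume that it is positive there. Put $t=m/(2M)\in(0,\tfrac12]$, and choose $\sigma>0$ with $e^{-\sigma^2\rho^2/2}=t$.

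Let $z\sim\mathcal N(0,\sigma^2I)$. Then $g=z/\|z\|$ is uniform on the sphere, and $\cos(z^T(x-y))$ is the cosine in Eq. (3) with $a=\|z\|$ and $b=-z^Ty$. Therefore

$$
\begin{aligned}
\mathbb E_g\,C(r,g)&\ \ge\ \mathbb E_z\int\cos\big(z^T(x-y)\big)\,v_r(x)\,dx\\
&\ =\ \int e^{-\sigma^2\|x-y\|^2/2}\,v_r(x)\,dx\\
&\ \ge\ t\,m-t^2M\ =\ \frac{m^2}{4M}.
\end{aligned}
$$

The second line uses $\mathbb E\cos(z^Tw)=e^{-\sigma^2\|w\|^2/2}$ and Fubini's theorem, which applies because $v_r$ is integrable. For the third line, the Gaussian weight is at least $t$ on $B(y,\rho)$ and at most $t^2$ outside $B(y,\sqrt2\rho)$, and the integrand is positive in between. $\square$

*Proof of Theorem 1: the "only if" part.* Suppose $p\ne q$. Both densities integrate to $1$, so $\log(p/q)$ is not constant, and hence $v(y)\ne0$ for some $y$. Cosines are bounded and smooth, so Lemma 1 and Eq. (5) give $\Delta\ge C$. For every $r$ not orthogonal to $v(y)$, the function $v_r$ has no zero near $y$, and Proposition 1 gives

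$$
\mathbb E_g\,\Delta(r,g)\ \ge\ \mathbb E_g\,C(r,g)\ >\ 0. \tag{6}
$$

This covers almost every $r$, so $S(q,p)>0$. $\square$

### B.2 Proof of Corollary 1.1

We have seen that $\Delta\ge0$, and that $\Delta=0$ when $p=q$. If $p\neq q$, take $y$ with $v(y)\neq0$. Some $r$ in the basis $O_r$ is not orthogonal to $v(y)$. For this $r$, Eq. (6) gives $\sup_g\Delta(r,g)>0$. $\square$

## C Proofs for SKSD

### C.1 Proof of Theorem 2

We use one standard fact: if a continuous kernel $k(u,u')$ on $\mathbb R$ has a continuous mixed derivative $\partial_u\partial_{u'}k$, then every function in its RKHS is continuously differentiable (Steinwart & Christmann, 2008, Corollary 4.36). Under A3, every $f\in\mathcal H_{rg}$ is thus bounded and continuously differentiable, so Eq. (5) holds for it. In particular, if $p=q$, then $D_{rg}=0$ for all $r$ and $g$, and both discrepancies vanish.

Next we show that $D_{rg}=0$ implies $C(r,g)=0$. If $D_{rg}=0$, the linear functional $f\mapsto\int f(x^Tg)\,v_r(x)\,dx$ vanishes on $\mathcal H_{rg}$. It is continuous in the uniform norm by A2, so it vanishes on $C_0(\mathbb R)$ by A3. Apply it to $f(u)=e^{-u^2/n}\cos(au+b)$ and let $n\to\infty$. By dominated convergence, every integral in Eq. (3) is zero.

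Finally, suppose $p\ne q$, and choose $r\in O_r$ as in Appendix B.2. By Eq. (6), $C(r,g)>0$ on a set of directions $g$ of positive measure. On that set $D_{rg}>0$, so both $SK_o(q,p)$ and $SK_{max}(q,p)$ are positive. $\square$
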